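# Discretion in Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Should a biased researcher be given more freedom in choosing which observations to report? We consider conditionally i.i.d. data, with continuous densities on intervals and a reverse hazard rate that increases in the state. The researcher reports the values and identities of the $n$ highest observations permitted by a known matroid constraint, such as a system of quotas. The evaluator faces a monotone decision problem with finitely many actions. We show that relaxing the constraint always weakly benefits the evaluator if and only if the reverse hazard rate is log-supermodular, and always weakly hurts if and only if it is log-submodular. The first equivalence holds separately for each $n\geq2$, and the second holds for all sample sizes taken together. This strengthens the main theorem of Di Tillio, Ottaviani, and Sørensen, who prove sufficiency for unconstrained selection from a growing presample.

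*Keywords:* Sample selection; Discretion; Comparison of experiments; Stratification; Matroids

*JEL codes:* D82, D83, C72, C90

## 1 Introduction

Those who select data usually do so under restrictions. The sponsor of a trial may pick the most promising patients, but must enroll a given number at each site. A student may choose which questions to answer, but must take one from each section of the exam. Do these restrictions protect the party who evaluates the evidence? Or would that party learn more if they were lifted?

Di Tillio, Ottaviani, and Sørensen (2018, 2021), henceforth DOS, study selection without restrictions. An evaluator with a monotone decision problem sees the $n$ highest of $k$ independent draws from a distribution $F(\cdot|\theta)$. Their main theorem (Theorem 2 of the 2018 version, whose numbering we use) gives sufficient conditions for signing the effect of $k$. A larger presample benefits the evaluator if the reverse hazard rate $r=f/F$ is log-supermodular. It hurts if $r$ is log-submodular and supports are unbounded above. The theorem does not rank the following two scenarios, which have the same sample size and the same presample size:

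- **Stratified Experiment.** The presample consists of $n$ groups of $q$ draws, and the evaluator sees the highest draw in each group.
- **Pooled Experiment.** The evaluator sees the $n$ highest of all $nq$ draws.

We compare these scenarios within a general model of restricted selection. A *rule* lists the sets of $n$ units that may be reported, and one rule gives *more discretion* than another if its list contains the other's. We allow every rule under which a highest admissible sample is guaranteed to exist. By a theorem of Gale (1968), these rules are exactly the matroids. They include quotas, nested ceilings, and matching requirements.

Our first main result, Theorem 1, shows that every increase in discretion weakly benefits the evaluator when $r$ is log-supermodular, and weakly hurts when $r$ is log-submodular. The evaluator is assumed to know the rule and to see which units are reported. Enlarging the presample is one way to increase discretion, so the theorem of DOS is a special case. Pooling strata is another.

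The explanation comes from an exact formula for the value of making one more unit eligible. Suppose the new unit has value $t$ and displaces a unit with value $s<t$. Knowing both values would contribute $f(s|\theta)f(t|\theta)$ to the likelihood. Now imagine two evaluators, each of whom mistakes one of the values for an upper bound. The first uses $F(s|\theta)f(t|\theta)$, and the second uses $f(s|\theta)F(t|\theta)$. We show that the value of the new unit equals the expected payoff advantage of the first over the second. Both are too pessimistic about the state, so the less pessimistic one does better. The ratio of their likelihoods is $r(t|\theta)/r(s|\theta)$, which is why the reverse hazard rate decides the comparison.

Our second main result, Theorem 2, shows that with continuous densities both conditions are necessary. If $r$ is not log-supermodular then, for every $n\geq2$, the stratified experiment is strictly better than the pooled one for some group size and some testing problem. This contrasts with $n=1$, where a weaker condition on $-\log F$ suffices. If $r$ is not log-submodular, pooling two strata is strictly beneficial for some stratum size, quotas, and testing problem.

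**Related Literature.** DOS prove their theorem by extending Lehmann's (1988) accuracy order to vectors, matching conditional quantiles one coordinate at a time. The published version covers the interval dominance ordered preferences of Quah and Strulovici (2009), as we do. The closest later work is Di Tillio, Ottaviani, and Sørensen (2026). They show that single order statistics of fixed rank from the top become more accurate with the number of draws if and only if $-\log F$ is log-supermodular (their Theorem 1\*). They also show that log-supermodularity of $r$ suffices for blocks of consecutive order statistics (their Theorem 6). These results concern ranks within one unrestricted presample. They include blocks that omit the highest draws, which we do not treat.

The question of how much discretion a sender should have goes back to Fishman and Hagerty (1990), where a single signal is disclosed. In statistics, Goel and DeGroot (1992) compare truncated experiments, and Balakrishnan, Burkschat, Cramer, and Hofmann (2008) compare censoring plans by Fisher information. Besides standard matroid theory, our proofs borrow the envelope theorem of Milgrom and Segal (2002), a comparative statics argument of Quah and Strulovici (2009), and the reasoning behind Stein's lemma (Chernoff, 1956).

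## 2 Statistical Setup

The state $\theta$ lies in a set $\Theta\subseteq\mathbb R$ that is finite or an interval. The evaluator has a prior probability measure $\lambda$, a finite action set $A\subset\mathbb R$, and $\lambda$-integrable payoffs $u(\cdot,a)$. Throughout, "increasing" and "decreasing" are meant weakly.

**Monotone Problems.** We call the problem *monotone* if, for every state $\theta^*$ and all actions $a<a'$, some action $c\in[a,a']$ satisfies

$$u(\theta,c)\geq u(\theta,a')\ \text{ for all }\theta\leq\theta^*,\qquad u(\theta,c)\geq u(\theta,a)\ \text{ for all }\theta\geq\theta^*. \tag{1}$$

The Appendix verifies that this class contains the monotone problems of DOS (2018) and all interval dominance ordered preferences. A *simple test* is a monotone problem with two actions and a prior concentrated on two states.

**Data.** The presample is a finite set $E$ of units. Given $\theta$, their values $(X_i)_{i\in E}$ are i.i.d. with distribution $F(\cdot|\theta)$. The density $f(x|\theta)$ is jointly measurable, positive for $x$ in an open interval $(\alpha_\theta,\beta_\theta)$, and zero elsewhere. We assume throughout that

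$$f(x|\theta')F(x|\theta)\geq f(x|\theta)F(x|\theta')\qquad\text{for all }x\text{ and all }\theta<\theta'. \tag{2}$$

Thus the reverse hazard rate $r(x|\theta)=f(x|\theta)/F(x|\theta)$, defined for $x>\alpha_\theta$, increases in the state. Condition (2) follows by integration from the monotone likelihood ratio (MLR) property that DOS assume. It implies that $F(x|\theta')/F(x|\theta)$ increases in $x$ toward one. Hence $F(x|\theta)$ decreases in $\theta$, while $\alpha_\theta$ and $\beta_\theta$ increase.

The reverse hazard rate is *log-supermodular* if

$$r(t|\theta')\,r(s|\theta)\geq r(t|\theta)\,r(s|\theta')\qquad\text{for all }\theta<\theta'\text{ and }\alpha_{\theta'}<s<t, \tag{3}$$

and *log-submodular* if the opposite inequality always holds. Since $r(t|\theta)=0$ for $t\geq\beta_\theta$, both properties can be restated in terms of the ratio $h=r(\cdot|\theta')/r(\cdot|\theta)$ on the overlap $(\alpha_{\theta'},\beta_\theta)$ of the two supports. Log-supermodularity says that $h$ is increasing on every overlap. Log-submodularity says that, whenever the overlap is nonempty, $h$ is decreasing on it and $\beta_{\theta'}=\beta_\theta$.

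**Selection Rules.** Write $B-i+j$ for $(B\setminus\{i\})\cup\{j\}$. A *rule* with sample size $n$ is a nonempty family $\mathcal B$ of $n$-element subsets of $E$, the *admissible samples*, with the following exchange property. If $B,B'\in\mathcal B$ and $i\in B\setminus B'$, then $B-i+j\in\mathcal B$ for some $j\in B'\setminus B$. In other words, $\mathcal B$ is the family of bases of a matroid. A rule $\mathcal B'$ gives *more discretion* than $\mathcal B$ if $\mathcal B\subseteq\mathcal B'$, which forces the two sample sizes to be equal.

Given distinct values for the units, call an admissible sample *maximal* if its values, once sorted, are coordinatewise at least as high as those of every other admissible sample. Gale (1968) showed that a nonempty family of $n$-element sets has a maximal member for every assignment of distinct values if and only if it has the exchange property. Our rules are therefore all the restrictions under which maximal selection is always well defined.

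**Reports and Payoffs.** The evaluator knows the rule and observes the *report* $(B,x_B)$, consisting of the maximal sample and the values of its units. A report places a *cap* on each unreported unit $i$, namely the lowest reported value that $i$ could have replaced:

$$m_i=\min\{x_b: b\in B,\ B-b+i\in\mathcal B\},\qquad \min\emptyset=+\infty .$$

The sample $B$ is maximal exactly when every unreported value lies below its cap. The likelihood of the report is thus

$$g(B,x_B|\theta)=\prod_{b\in B}f(x_b|\theta)\prod_{i\notin B}F(m_i|\theta). \tag{4}$$

For a nonnegative function $g$ of the state, let

$$W(g)=\max_{a\in A}\int u(\theta,a)\,g(\theta)\,d\lambda,$$

and let $a(g)$ be the largest maximizer. The evaluator's optimal expected payoff under rule $\mathcal B$ is

$$V(\mathcal B)=\sum_{B\in\mathcal B}\int W\big(g(B,x_B|\cdot)\big)\,dx_B .$$

A rule with a single admissible sample gives a random sample of size $n$. The rule admitting all $n$-element subsets of $k$ given units gives the selected experiment of DOS. Under that rule all eligible unreported units are capped at the lowest reported value, so identities carry no information.

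## 3 Welfare Impact of Discretion

We first compute the value of one additional eligible unit. We then compare arbitrary nested rules, and finally show that the conditions for the comparison cannot be weakened.

### 3.1 The Value of One More Unit

Write $f_x$, $F_x$, and $r_x$ for $f(x|\cdot)$, $F(x|\cdot)$, and $r(x|\cdot)$, viewed as functions of the state. Let $e$ be a unit that belongs to some but not all samples in a rule $\mathcal B$. Barring $e$ gives the rule $\mathcal B_{-e}=\{B\in\mathcal B:e\notin B\}$.

Draw the presample and form the report under $\mathcal B_{-e}$. Let $s$ be the cap that this report would place on $e$ under $\mathcal B$, and let $t=X_e$. If $t>s$, admitting $e$ displaces the reported unit with value $s$. Write the likelihood of the report under $\mathcal B_{-e}$ as $\eta f_s$, where $\eta$ collects all factors in (4) other than the density of that unit.

**Proposition 1.** *In every decision problem, monotone or not,*

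$$V(\mathcal B)-V(\mathcal B_{-e})=\mathbb E\Big[\Big(u\big(\theta,a(\eta F_sf_t)\big)-u\big(\theta,a(\eta f_sF_t)\big)\Big)\mathbf 1\{t>s\}\Big], \tag{5}$$

*where the expectation is over the state and the presample.*

The two actions in (5) are those of the two mistaken evaluators described in the introduction. The structure of the rule enters their likelihoods only through the common factor $\eta$, which acts like a change of prior. For this reason a single condition on the data distribution can sign (5) for all rules.

### 3.2 Comparing Nested Rules

**Theorem 1.** *Let $\mathcal B\subseteq\mathcal B'$ be rules. If the reverse hazard rate is log-supermodular, then $V(\mathcal B')\geq V(\mathcal B)$ in every monotone problem. If it is log-submodular, then $V(\mathcal B')\leq V(\mathcal B)$ in every monotone problem.*

Proposition 1 handles the case where the rules differ in the eligibility of one unit. Pooling is not of this kind, since every unit is eligible both before and after. But two rules with the same eligible units select the same top observation. Conditional on that observation, each rule selects $n-1$ units from a truncated distribution, and the two residual rules are again nested. Truncation from above preserves the hypothesis on $r$, so we can proceed by induction on $n$.

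Taking $\mathcal B$ and $\mathcal B'$ to be all $n$-element subsets of $k$ and $k+1$ units gives Theorem 2 of DOS, with MLR weakened to (2).

### 3.3 Necessity

**Theorem 2.** *Suppose that each density $f(\cdot|\theta)$ is continuous on $(\alpha_\theta,\beta_\theta)$.*

*(i) For any fixed $n\geq2$, the following are equivalent:*

- *(a) The reverse hazard rate is log-supermodular.*
- *(b) For all presamples and rules with sample size $n$, more discretion weakly benefits the evaluator in every monotone problem.*
- *(c) For every $q\geq 1$ and every simple test, the $n$ highest of $nq$ draws are weakly better than the maxima of $n$ separate groups of $q$ draws.*

*(ii) The following are equivalent:*

- *(a) The reverse hazard rate is log-submodular.*
- *(b) For all presamples and rules of every sample size, more discretion weakly hurts the evaluator in every monotone problem.*
- *(c) For all $0\leq n_1\leq q$ and $1\leq n_2\leq q$, and every simple test, the $n_1+n_2$ highest of $2q$ draws are weakly worse than the $n_1$ highest of one group of $q$ draws together with the $n_2$ highest of another.*

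The intuition for part (i) comes from very unfavorable reports. With large groups, almost all the information in such a report lies in the caps. The pooled experiment places the same cap on every unreported unit, whereas the stratified experiment places different caps on different groups. For pooling to be always better, unequal caps must never produce strong evidence against the high state more readily than equal caps. This is a Jensen inequality, and the concavity it requires is exactly log-supermodularity of $r$.

Part (ii) uses large quotas instead. The information per presampled unit is then a function of the fraction reported, and pooling can be always harmful only if this function is convex.

**Corollary 1.** *Let $\Theta=\mathbb R$ and $F(x|\theta)=F(x-\theta)$, where the noise distribution $F$ has a logconcave density $f$. Across all rules and monotone problems, more discretion is always weakly beneficial if and only if $f/F$ is logconcave on the support. It is always weakly harmful if and only if the support is unbounded above and $f/F$ is logconvex on it. It is always irrelevant if and only if $F$ is Gumbel, up to location and scale.*

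**One Observation vs. Several.** Part (i) of Theorem 2 fails for $n=1$. Take two states $\theta_L<\theta_H$, with $F(x|\theta_L)=x$ and $F(x|\theta_H)=x^{3+x}$ on $(0,1)$. The ratio of reverse hazard rates is $h(x)=3+x+x\log x>2$. MLR holds, because $x$ times the derivative of the log likelihood ratio equals

$$h(x)-1+\frac{2x+x\log x}{h(x)}>0 .$$

The ratio $\log F(x|\theta_H)/\log F(x|\theta_L)=3+x$ is increasing. So the maximum of $k$ draws becomes more accurate with $k$, by Theorem 1\* of Di Tillio, Ottaviani, and Sørensen (2026). Yet $h$ is strictly decreasing on $(0,e^{-2})$. For every $n\geq2$, therefore, pooling strictly hurts for some group size and some simple test.

## 4 Applications

DOS show that the reverse hazard rate is logconcave for normal and logistic noise, and logconvex for exponential noise. The comparisons below thus favor discretion in the first two cases and restriction in the third. All of them are weak comparisons, valid in every monotone problem.

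**Quotas and Ceilings.** Suppose a trial must enroll $n_j$ of the $k_j$ patients available at site $j$, and outcomes have the same distribution at all sites. This defines a rule, and merging two sites while adding their quotas gives more discretion. One can also fix total enrollment and impose ceilings on sites, on regions made up of sites, and so on. If feasible, such nested ceilings define a rule (a laminar matroid). Merging sites or raising a ceiling therefore benefits the evaluator in the log-supermodular case and hurts in the log-submodular case.

**Matching Requirements.** Suppose a student must cover $n$ topics with $n$ distinct questions, and each question may count toward certain topics. The sets of questions that can cover all topics form a rule (a transversal matroid), provided one exists. Letting a question count toward a further topic gives more discretion, so Theorem 1 signs the effect on the examiner.

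**Best and Worst Rules.** Every rule contains a rule with one admissible sample and is contained in the unrestricted rule. Theorem 1 therefore solves the evaluator's design problem.

**Corollary 2.** *Fix the presample, the sample size, and a monotone problem. If the reverse hazard rate is log-supermodular, unrestricted selection is a best rule and random sampling is a worst rule. If it is log-submodular, the roles are reversed.*

For an illustration, take standard exponential noise, two states that differ by $\log2$, and two observations out of four. The low state is revealed whenever a reported value lies below the support of the high state. In the low state this happens with probability $12/16$ under random sampling, $7/16$ when one unit is selected from each of two pairs, and $5/16$ under unrestricted selection.

## 5 Strategic Selection

Let a researcher observe the presample and report any admissible sample, with a payoff that increases in the evaluator's action. Under a general rule, the choice of units affects the caps as well as the reported values. The researcher might hope to gain by reporting lower values that suggest higher caps. The next result, which extends Proposition 4 of DOS in the common-support case, rules this out.

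**Proposition 2.** *Suppose the problem is monotone and the densities satisfy MLR and have a common support. Under any rule, it is a Bayes Nash equilibrium for the researcher to report the maximal sample and for the evaluator to choose $a(g(B,x_B|\cdot))$.*

Under these assumptions, Theorem 1 ranks the evaluator's payoffs in this equilibrium across rules.

## 6 Conclusion

The reverse hazard rate conditions of DOS govern every relaxation of a matroid restriction on selection, and with continuous densities no weaker conditions do so. With normal noise, an evaluator who anticipates selection and faces a monotone problem gains nothing by imposing quotas on a sample of fixed size.

Our comparisons require identically distributed units, a known rule, and observed identities. Quotas that balance heterogeneous populations raise different issues. We also leave open whether a single sample size suffices for the converse in the harmful case, as it does in the beneficial case.

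## A Proofs

**Matroid Facts.** We use the following standard facts (Oxley, 2011, Chapters 1 and 3). A set is *independent* if it is contained in an admissible sample, and a *circuit* is a minimal set that is not independent. The *rank* of a set is the size of its largest independent subset. Its *span* consists of the units whose addition leaves the rank unchanged.

For $B\in\mathcal B$ and $i\notin B$, the set $B+i$ contains a unique circuit. It consists of $i$ and those $b\in B$ for which $B-b+i\in\mathcal B$. Consequently, for real $z$,

$$m_i\geq z\iff i\in\operatorname{span}\{b\in B:x_b\geq z\}. \tag{6}$$

The maximal sample is found by scanning units in decreasing order of value and keeping each one that preserves independence. Its units with value at least $z$ span all units with value at least $z$. Finally, $\mathcal B_{-e}$ and $\mathcal B/i=\{B-i:i\in B\in\mathcal B\}$ are rules whenever they are nonempty. Ties have probability zero and are ignored.

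**Scope of Condition (1).** In DOS (2018), the actions are $a_1<\dots<a_L$, and there are increasing thresholds $\theta_\ell$ such that $u(\theta,a_{\ell+1})-u(\theta,a_\ell)$ is nonpositive for $\theta\leq\theta_\ell$ and nonnegative otherwise. Start at $a$, and step up from $a_\ell$ to $a_{\ell+1}$ as long as $\theta_\ell<\theta^*$, stopping at $a'$ at the latest. The action reached satisfies (1).

Interval dominance requires that, if $b'>b$ is optimal within $[b,b']$ in some state, then $b'$ is weakly better than $b$ in all higher states, and strictly so if it was strictly better. Let $c$ maximize $u(\theta^*,\cdot)$ on $[a,a']$. The second part of (1) is immediate. If the first part failed at some $\theta<\theta^*$, a maximizer of $u(\theta,\cdot)$ on $[c,a']$ would be strictly better than $c$ at $\theta$, and hence at $\theta^*$. This contradicts the choice of $c$.

We need two lemmas. The first is a case of the envelope theorem of Milgrom and Segal (2002), and the second is a version of Theorem 2 of Quah and Strulovici (2009). Let $\bar u=\max_a|u(\cdot,a)|$.

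**Lemma 1.** *Let $-\infty\leq z_0<z_1\leq\infty$ and $g_z=g_{z_0}+\int_{z_0}^z\dot g_v\,dv$, where $g_{z_0}\geq0$, $\dot g_v\geq0$, and $\int\bar u\,g_{z_1}d\lambda<\infty$. Then*

$$W(g_{z_1})-W(g_{z_0})=\int_{z_0}^{z_1}\!\int u\big(\theta,a(g_z)\big)\,\dot g_z\,d\lambda\,dz .$$

**Proof.** By Fubini's theorem, each function $w_a(z)=\int u(\theta,a)g_z\,d\lambda$ is absolutely continuous, with integrable derivative $\int u(\theta,a)\dot g_z\,d\lambda$. The maximum of these finitely many functions is then absolutely continuous with integrable derivative. At almost every $z$, the maximum and all the $w_a$ are differentiable. At such a point the maximum has the same derivative as any $w_a$ attaining it, because their difference is minimized there. Integrating gives the claim. □

**Lemma 2.** *Consider a monotone problem. Let $g,w\geq0$, with $w$ increasing on $\{g>0\}$, and with $\bar ug$ and $\bar uwg$ integrable. Then for every action $b\leq a(g)$,*

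$$\int\big[u(\theta,a(g))-u(\theta,b)\big]\,wg\,d\lambda\geq0 .$$

*In particular, $a(wg)\geq a(g)$.*

**Proof.** Let $a^*=a(g)$ and $b<a^*$. Since $w=\int_0^\infty\mathbf 1\{w>z\}\,dz$, it suffices to show that $\int_H[u(\theta,a^*)-u(\theta,b)]g\,d\lambda\geq0$ for each set $H=\{g>0,\,w>z\}$. Let $L=\{g>0,\,w\leq z\}$. The inequality is trivial if $H$ is empty, and follows from optimality of $a^*$ if $L$ is empty.

Otherwise, some state $\theta^*$ lies weakly above all of $L$ and weakly below all of $H$. By (1), some action $c$ is weakly better than $a^*$ on $L$ and weakly better than $b$ on $H$. Hence

$$0\leq\int[u(\theta,a^*)-u(\theta,c)]g\,d\lambda\leq\int_H[u(\theta,a^*)-u(\theta,c)]g\,d\lambda\leq\int_H[u(\theta,a^*)-u(\theta,b)]g\,d\lambda .$$

The last claim follows because $a(wg)$ is the largest maximizer. □

**Proof of Proposition 1.** *Step 1: Reports containing $e$.* Fix a set $D$ with $e\notin D$ and $D+e\in\mathcal B$, and distinct values $y=(y_b)_{b\in D}$. Denote by $(D+j;y,s)$ the report in which $D$ has values $y$ and unit $j$ has value $s$. Let

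$$J=\{j\notin D+e: D+j\in\mathcal B\}.$$

This set is nonempty, by the exchange property applied to $D+e$ and an admissible sample that omits $e$.

For $i\notin D+e$, put $c_i=\min\{y_b:b\in D,\ D+e-b+i\in\mathcal B\}$. The cap on $i$ in the report $(D+e;y,s)$ is $m_i(s)=\min\{c_i,s\}$ if $i\in J$, and $m_i(s)=c_i$ otherwise. Define

$$\nu_s=\prod_{b\in D}f_{y_b}\prod_{i\notin D+e}F_{m_i(s)},\qquad J(s)=\{j\in J:c_j>s\},\qquad p(s)=|J(s)| .$$

The report $(D+e;y,t)$ has likelihood $\nu_tf_t$ under $\mathcal B$.

The factors of $\nu_s$ that vary locally with $s$ are the $p(s)$ copies of $F_s$ indexed by $J(s)$. If $p(s)\geq1$, let $\eta_s$ be the product defining $\nu_s$ with one such copy removed, so that $\nu_s=\eta_sF_s$. If $p(s)=0$, let $\eta_s=0$. Since $J$ is nonempty, $\nu_s\to0$ as $s\to-\infty$. The product rule therefore gives

$$\nu_t=\int_{-\infty}^tp(s)\,\eta_sf_s\,ds. \tag{7}$$

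*Step 2: Reports omitting $e$.* Since $e$ belongs to some admissible sample, every report omitting $e$ places a finite cap on it under $\mathcal B$. This cap is attained by a unique reported unit $j$, and replacing $j$ by $e$ gives an admissible sample. So the report has the form $(D+j;y,s)$ with $D+e\in\mathcal B$ and $j\in J$.

Conversely, for $j\in J$, the cap on $e$ in $(D+j;y,s)$ is $\min\{c_j,s\}$. It is attained by $j$ exactly when $j\in J(s)$. Thus reports omitting $e$ correspond one-to-one to tuples $(D,y,s,j)$ with $j\in J(s)$.

For such a tuple, compare the reports $(D+j;y,s)$ and $(D+e;y,s)$. Let $D_z=\{b\in D:y_b\geq z\}$. If $z>s$, the units with value at least $z$ form the set $D_z$ in both reports. If $z\leq s$, they form $D_z+j$ and $D_z+e$, respectively. These two sets have the same span, because the circuit in $D+e+j$ contains both $e$ and $j$, and its other units have values at least $c_j>s$.

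By (6), every unit outside $D+e+j$ has the same cap in the two reports. Barring $e$ does not affect these caps in the first report. Since $m_j(s)=s$, the report $(D+j;y,s)$ has likelihood $\eta_sf_s$ under $\mathcal B_{-e}$ and likelihood $\eta_sf_sF_s$ under $\mathcal B$. In particular, $\eta_s$ is the factor $\eta$ in the proposition.

*Step 3: The payoff difference.* By Steps 1 and 2,

$$V(\mathcal B)-V(\mathcal B_{-e})=\sum_D\int\left\{\int W(\nu_tf_t)\,dt-\int p(s)\big[W(\eta_sf_s)-W(\eta_sf_sF_s)\big]ds\right\}dy .$$

Apply Lemma 1 to the path $s\mapsto\nu_sf_t$ from $-\infty$ to $t$, using (7), and to the path $t\mapsto\eta_sf_sF_t$ from $s$ to $\infty$. Its integrability hypothesis holds almost everywhere, because each path ends at the likelihood of a report and $\bar u$ is integrable. We obtain

$$W(\nu_tf_t)=\int_{-\infty}^tp(s)\int u\big(\theta,a(\eta_sF_sf_t)\big)\,\eta_sf_sf_t\,d\lambda\,ds,$$

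$$W(\eta_sf_s)-W(\eta_sf_sF_s)=\int_s^\infty\!\int u\big(\theta,a(\eta_sf_sF_t)\big)\,\eta_sf_sf_t\,d\lambda\,dt .$$

Hence $V(\mathcal B)-V(\mathcal B_{-e})=\sum_D\int\iint_{s<t}p(s)\,\Delta\,ds\,dt\,dy$, where

$$\Delta=\int\Big[u\big(\theta,a(\eta_sF_sf_t)\big)-u\big(\theta,a(\eta_sf_sF_t)\big)\Big]\eta_sf_sf_t\,d\lambda. \tag{8}$$

By Step 2, $\eta_sf_sf_t$ is the joint density, given the state, of the report $(D+j;y,s)$ under $\mathcal B_{-e}$ and the value $X_e=t$, and there are $p(s)$ choices of $j$. The whole expression is thus absolutely integrable, with bound $2\int\bar u\,d\lambda$. This justifies the change in the order of integration, and identifies the expression with the right side of (5). □

**Proof of Theorem 1.** *Step 1: One unit.* We show that $\Delta$ in (8) is almost everywhere nonnegative in the log-supermodular case and nonpositive in the log-submodular case.

Let $\gamma=\eta_sF_sF_t$ and $S=\{\gamma>0\}$. On $S$, the functions $r_s$ and $r_t$ are finite and, by (2), increasing. The three likelihoods in (8) vanish outside $S$, and on $S$ they are

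$$\eta_sF_sf_t=\gamma r_t,\qquad \eta_sf_sF_t=\gamma r_s,\qquad \eta_sf_sf_t=\gamma r_sr_t .$$

Put $(v,v')=(r_s,r_t)$ in the log-supermodular case and $(v,v')=(r_t,r_s)$ in the log-submodular case. In either case,

$$v'(\theta')v(\theta)\geq v'(\theta)v(\theta')\qquad\text{for }\theta<\theta'\text{ in }S. \tag{9}$$

If $vv'=0$ on $S$, then $\Delta=0$. Otherwise choose $\theta_0\in S$ where both functions are positive. Any $\theta\in S$ with $v(\theta)=0$ lies below $\theta_0$, so (9) gives $v'(\theta)=0$. Thus $\gamma v'=w\gamma v$, where $w=v'/v$ is increasing on $\{\gamma v>0\}$. Lemma 2 yields $a(\gamma v')\geq a(\gamma v)$. Applying the lemma again, with $g=\gamma v'$, $w=v$, and $b=a(\gamma v)$, gives

$$\int\big[u(\theta,a(\gamma v'))-u(\theta,a(\gamma v))\big]\,\gamma vv'\,d\lambda\geq0 .$$

The left side is $\Delta$ in the log-supermodular case and $-\Delta$ in the log-submodular case. This proves the theorem for pairs of the form $\mathcal B_{-e}\subseteq\mathcal B$.

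*Step 2: Induction on $n$.* We prove the theorem simultaneously for all presamples, data distributions, and monotone problems satisfying its hypotheses. The case $n=0$ is trivial.

For $n\geq1$, let $N$ be the union of the samples in $\mathcal B$. Bar from $\mathcal B'$ the units outside $N$, one at a time. At every stage the rule still contains $\mathcal B$, so the unit being barred is absent from some admissible sample. Either it is absent from all of them and nothing changes, or Step 1 applies. The desired inequality therefore holds between $\mathcal B'$ and

$$\mathcal B''=\{B\in\mathcal B':B\subseteq N\}\supseteq\mathcal B .$$

It remains to compare $\mathcal B''$ and $\mathcal B$. Under both rules, the highest reported unit is the unit $i$ with the highest value $x$ in $N$. Condition on $(i,x)$. The posterior is the same under both rules, and almost surely payoffs remain integrable. The posterior is concentrated on $\{\theta:F(x|\theta)>0\}$, which is again finite or an interval, and on which (1) still holds.

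Given the state, the other values in $N$ are i.i.d. with distribution $F(\cdot|\theta)/F(x|\theta)$ on $(-\infty,x)$. This family has interval supports and satisfies (2). Its reverse hazard rate equals $r$ below $x$ and zero from $x$ on, so it inherits log-supermodularity or log-submodularity.

By the scanning description of the maximal sample, the rest of the report is the maximal sample under $\mathcal B/i$ or $\mathcal B''/i$, respectively. These rules have sample size $n-1$, and $\mathcal B/i\subseteq\mathcal B''/i$. The induction hypothesis ranks the conditional optimal payoffs. Averaging over $(i,x)$ completes the proof. □

**Proof of Theorem 2.** In both parts, (a) implies (b) by Theorem 1, and (c) is a special case of (b). We show that (c) implies (a).

Fix states $\theta_L<\theta_H$. In this proof, subscripts $L$ and $H$ refer to these states. We may assume that the overlap $I=(\alpha_H,\beta_L)$ is nonempty. On $I$, the ratio $h=r_H/r_L$ is continuous, and $h\geq1$ by (2). By the restatement following (3), we must show in part (i) that $h$ is increasing, and in part (ii) that $h$ is decreasing and $\beta_H=\beta_L$.

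We use the following simple tests, indexed by $c>0$. The two states are equally likely. The high action pays zero. The low action pays $1$ if $\theta\leq\theta_L$ and $-c$ otherwise. An experiment with likelihood ratio $\Lambda=g_H/g_L$ then has value

$$\tfrac12\,\mathbb E_L\big[(1-c\Lambda)^+\big]. \tag{10}$$

*Part (i).* Parametrize $I$ by $\sigma=-\log F_L(x)$, with decreasing inverse $x(\sigma)$, and let

$$\chi(\sigma)=\log\frac{F_L(x(\sigma))}{F_H(x(\sigma))}.$$

Then $\chi'(\sigma)=h(x(\sigma))-1\geq0$. Hence $h$ is increasing if and only if $\chi$ is concave.

Suppose $\chi$ is not concave. By continuity, there are $\sigma_1,\sigma_2$ with midpoint $\tau$ such that $\chi(\sigma_1)+\chi(\sigma_2)>2\chi(\tau)$. Set $\sigma_i=\tau$ for $3\leq i\leq n$. Choose $\tau'>\tau$ in the domain of $\chi$, close enough to $\tau$ that

$$\delta=\sum_{i=1}^n\chi(\sigma_i)-n\chi(\tau')>0 .$$

Consider the test with $c=e^{nq\chi(\tau')}$.

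In the stratified experiment, take the low action when the maximum of group $i$ is at most $x(\sigma_i)$ for every $i$. This event has probability $e^{-nq\tau}$ in the low state and $e^{-nq\tau-q\sum_i\chi(\sigma_i)}$ in the high state. The value of the experiment is therefore at least

$$\tfrac12\,e^{-nq\tau}\big(1-e^{-q\delta}\big). \tag{11}$$

In the pooled experiment, $\Lambda$ is a product of $nq$ factors. Each is either $F_H/F_L$ or $f_H/f_L$, evaluated at a reported value, and $f_H/f_L=hF_H/F_L$ on $I$. If all reported values lie in $[x(\tau'),\beta_L)$, every factor is at least $e^{-\chi(\tau')}$, so $c\Lambda\geq1$. In the low state, the only other possibility is that at least $nq-n+1$ draws lie below $x(\tau')$. By (10) and the union bound, the value of the pooled experiment is at most

$$\tfrac12\binom{nq}{n-1}e^{-(nq-n+1)\tau'} .$$

Since $\tau'>\tau$, this is strictly less than (11) for large $q$, contradicting (c).

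*Part (ii).* Let $\bar\rho=1-F_L(\alpha_H)$. For $0<\rho<\bar\rho$, define $x_\rho\in I$ by $F_L(x_\rho)=1-\rho$. Put $\ell=f_H/f_L$ and

$$d(\rho)=-\int_{x_\rho}^{\beta_L}\log\ell\;dF_L-(1-\rho)\log\frac{F_H(x_\rho)}{F_L(x_\rho)} .$$

The integral converges absolutely, because on its range $\log\big(F_H(x_\rho)/F_L(x_\rho)\big)\leq\log\ell\leq\ell$. Differentiating, and separately letting $\rho\downarrow0$, we find

$$d'(\rho)=h(x_\rho)-1-\log h(x_\rho),\qquad d(0+)=-\log F_H(\beta_L)\in[0,\infty). \tag{12}$$

Let $\Lambda_q$ be the likelihood ratio of the $n_q$ highest of $q$ draws, where $n_q/q\to\rho\in(0,\bar\rho)$. We claim that, in probability under the low state,

$$-q^{-1}\log\Lambda_q\to d(\rho). \tag{13}$$

The lowest reported value converges in probability to $x_\rho$, so the caps contribute the second term of $d(\rho)$. For the first term, let $K$ be the number of draws above $x_\rho$, and let $M$ bound $|\log\ell|$ on a compact interval in $I$ with $x_\rho$ in its interior. With probability tending to one, the lowest reported value lies in this interval. The sum of $\log\ell$ over reported values then differs from its sum over all draws above $x_\rho$ by at most $M|K-n_q|$. Since $(K-n_q)/q\to0$ in probability, the law of large numbers gives (13).

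Set $d(0)=0$, so that (13) also holds for a group from which nothing is reported. We next show that, for $\rho_1\in[0,\bar\rho)$ and $\rho_2\in(0,\bar\rho)$,

$$d(\rho_1)+d(\rho_2)\geq2\,d\Big(\frac{\rho_1+\rho_2}{2}\Big). \tag{14}$$

If not, choose $z$ strictly between the two sides, and take $n_i=\lfloor q\rho_i\rfloor$ and $c=e^{qz}$. By (13), in probability under the low state, $c\Lambda\to\infty$ in the stratified experiment and $c\Lambda\to0$ in the pooled experiment. By (10), their values tend to $0$ and $1/2$, respectively. This contradicts (c).

By (14) and continuity, $d$ is convex on $(0,\bar\rho)$. The function $z\mapsto z-1-\log z$ is strictly increasing on $[1,\infty)$, so (12) shows that $h(x_\rho)$ increases in $\rho$. Thus $h$ is decreasing on $I$. Finally, setting $\rho_1=0$ and letting $\rho_2\downarrow0$ in (14) gives $d(0+)\geq2d(0+)$. By (12), $F_H(\beta_L)=1$, so $\beta_H=\beta_L$. □

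**Proof of Corollary 1.** A logconcave density is continuous on the interior of its support and generates an MLR family, so Theorem 2 applies. With $r=f/F$, the ratio $r(x-\theta')/r(x-\theta)$ is increasing (decreasing) on every overlap if and only if $\log r$ is concave (convex). Two nearby shifts of the support have the same upper endpoint if and only if that endpoint is infinite. This proves the first two claims.

Both conditions hold exactly when the support is of the form $(\alpha,\infty)$ and $\log r$ is affine on it. The integral $-\log F(x)=\int_x^\infty r$ must be finite for $x>\alpha$ and diverge as $x\downarrow\alpha$. So the slope of $\log r$ is negative and $\alpha=-\infty$, which means that $F$ is Gumbel. □

**Proof of Proposition 2.** The evaluator's strategy is a best response by (4). For the researcher, fix the presample values, and let $B^*$ be the maximal sample and $B$ any admissible sample. Let $S_z^*$ and $S_z$ be the spans of their units with value at least $z$. Since $S_z^*$ contains all units with value at least $z$, we have $S_z\subseteq S_z^*$.

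The report of $B$ contains $\operatorname{rank}(S_z)$ values that are at least $z$. By (6), it has $|S_z|-\operatorname{rank}(S_z)$ caps that are at least $z$. The same holds for $B^*$ and $S_z^*$. Adding a unit to a set raises its rank by zero or one, so both counts are weakly larger for $B^*$. After sorting, therefore, both the values and the caps of $B^*$ are coordinatewise at least those of $B$.

For $x'\geq x$ in the common support, $f(x'|\theta)/f(x|\theta)$ increases in $\theta$ by MLR. For caps $m'\geq m$, possibly infinite, $F(m'|\theta)/F(m|\theta)=\exp\int_m^{m'}r(z|\theta)\,dz$ increases in $\theta$ by (2). By (4), the likelihood of the maximal report is that of the other report times an increasing function of the state. By Lemma 2, for almost every presample the maximal report induces a weakly higher action. □
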